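\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sN}{\mathsf{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}}
\allowdisplaybreaks

\begin{document}

\title{Singular Dividend Control under Scale-Invariant Risk Criteria:\\ When Is Liquidation the Only Equilibrium?}
\author{Claude}
\date{Autonomous unpublished manuscript}
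\maketitle

\begin{abstract}
We study de Finetti's dividend problem for a Brownian surplus when the manager cannot commit and values discounted dividends by an infimum of convex distortions. This class contains the mean-standard deviation criterion and the law-invariant coherent risk measures. Let $\theta$ be the weight that the criterion gives to rare gains, and let $\Lambda$ be the marginal value of surplus at ruin in the risk-neutral problem. If $\theta\Lambda<1$, we prove that immediate liquidation is the only equilibrium, even when strategies may be randomized and history dependent. Under mean-standard deviation or expected shortfall, this happens for every positive risk aversion and all model parameters. Conversely, consider a regular criterion, such as a single distortion with bounded slope, whose largest weight is $\Theta$. We prove that a positive barrier is a weak equilibrium if $\theta\Lambda>K(\Theta)$, in which $K$ is finite and $K(\Theta)\to1$ as $\Theta\to1$. Thus the threshold $\theta\Lambda=1$ is exact in the risk-neutral limit.

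\medskip\noindent\textit{MSC2020 codes}: 91G05, 91G70, 93E20, 91A15

\medskip\noindent\textit{Keywords}: Optimal dividends, singular control, time inconsistency, coherent risk measure, uniqueness of equilibrium
\end{abstract}

\section{Introduction}

In the problem of de Finetti \cite{dF}, a company maximizes the expected value of the discounted dividends $Y$ paid until ruin. If the surplus is a Brownian motion with drift $a>0$ and volatility $b$, the solution is to pay out everything above a constant barrier. Penalizing the risk in $Y$ generally makes the problem time-inconsistent, and one then seeks an equilibrium among the manager's successive selves. The first question about such a model is whether the company stays in business at all.

Cao, Li, Young, and Zou \cite{CLYZ} study this question for the mean-variance (MV) criterion $\E Y-\frac\gamma2\V Y$. They show that immediate liquidation is an equilibrium if $\gamma\ge2a/b^2$, and that a positive barrier is one if $\gamma$ is small and a concavity condition holds. They point to the scale-invariant mean-standard deviation (MSD) criterion as an alternative, and they leave open the uniqueness and stability of equilibria and the study of strong equilibria. Their results suggest that mild risk aversion leads to a mild change in de Finetti's solution. We show that this fails for MSD and for several of the most common risk measures, and we identify the feature of the criterion that is responsible.

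We consider criteria $U$ that are infima of convex distortions (Definition \ref{def:U}). Two numbers describe how $U$ weights rare gains and rare losses:
\[
\theta=\lim_{\P(E)\downarrow0}\frac{U(\one_E)}{\P(E)}<1,\qquad \Theta=\lim_{\P(E)\downarrow0}\frac{1-U(1-\one_E)}{\P(E)}>1.
\]
The company enters through the slope $\Lambda>1$ of de Finetti's value function at zero, given explicitly in \eqref{eq:Lambda}. We prove two main results.
\begin{enumerate}
\item Immediate liquidation is always a strong equilibrium. If $\theta\Lambda<1$, it is the only equilibrium (Theorem \ref{thm:liq}). The uniqueness proof uses only the fact that each self is free to liquidate, so it covers time-dependent, history-dependent, and randomized strategies.
\item There is a finite function $K$, with $K(1+)=1$, such that a positive barrier is a weak equilibrium whenever $U$ is regular and $\theta\Lambda>K(\Theta)$ (Theorem \ref{thm:bar}). Regular criteria (Definition \ref{def:reg}) include all single distortions with $\Theta<\infty$, smooth or not, as well as expectiles and mean-absolute deviation.
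\end{enumerate}
Hence a regular criterion allows some company to operate in equilibrium if and only if $\theta>0$. MSD, expected shortfall, power distortions, and the Wang transform all have $\theta\le0$. Under any of them, an arbitrarily small aversion to risk closes an arbitrarily profitable company. By contrast, de Finetti's solution is stable under a small penalty on the lower semideviation (Corollary \ref{cor:semi}). Our method also shows that the liquidation equilibrium of \cite{CLYZ} is unique when $\gamma>2a/b^2$ (Corollary \ref{cor:MV}).

The first result comes from unraveling. Consider the lowest surplus at which a strategy ever keeps the company open. Near that level, the gain from continuing comes from a rare event. A unit of surplus above that level is therefore worth at most $\theta\Lambda$ if it is retained, whereas it is worth $1$ if it is paid out. The second result needs a different tool. Because $U$ depends on the whole law of $Y$, we have no finite system of extended HJB equations. We use instead an exact formula for the effect of a marginal unit of surplus on that law (Lemma \ref{lem:law}).

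The closest precedent for unraveling is Ebert and Strack \cite{ES}. They show that a sophisticated prospect-theory gambler never starts, provided that rare losses are overweighted without bound and that strategies are pure and Markov. Huang et al.\ \cite{HNZ} find richer stopping behavior under other distortions. The idea of examining a self close to a stopping boundary is due to \cite{ES}. Our problem involves control as well as stopping, our strategies need not be Markov, and our condition is a finite threshold for the weight on rare gains. Bayraktar et al.\ \cite{BZZ} study MSD stopping for finite Markov chains. The work on time-inconsistent singular control that we know of treats non-exponential discounting or heterogeneous discount rates \cite{LLY,BLR,CGLL,ChGLL}, or MV objectives \cite{CLYZ,LLZ}. To our knowledge, singular dividend equilibria under the criteria of this paper have not been studied.

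Section \ref{sec:model} sets up the model, and Section \ref{sec:ver} proves a verification theorem for barrier strategies. Section \ref{sec:eqm} contains the main results, Section \ref{sec:ex} gives examples, and Section \ref{sec:con} concludes.

\section{Model}\label{sec:model}

Let $B$ be a Brownian motion with respect to a filtration $(\mF_t)$ that satisfies the usual conditions. The filtration may be larger than that of $B$, which permits randomization. Fix $a,b>0$ and a discount rate $\rho>0$, and put $R_t=at+bB_t$.

\begin{definition}
A \emph{plan} from surplus $x>0$ is an adapted, non-decreasing, right-continuous process $D$ with $D_{0-}=0$ and the following property. With $X_t=x+R_t-D_t$ and $\tau=\inf\{t\ge0:X_t\le0\}$, we have $\Delta D_t\le X_{t-}$ for $t\le\tau$, and $D$ is constant after $\tau$. The \emph{payoff} at time $t$ is $Y_t=\int_{[t,\infty)}e^{-\rho(u-t)}\,dD_u$. \emph{Liquidation} is the plan with $D_0=x$, that is, with $\tau=0$.
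\end{definition}

Since $D_t\le x+\sup_{u\le t}R_u$, Minkowski's inequality gives $\|Y_0\|_{L^p}=O(\sqrt p)$. Thus $Y_0$ has all exponential moments.

The \emph{barrier strategy} at $\beta>0$ pays $(x-\beta)^+$ at once and then reflects $X$ at $\beta$ until ruin. It is classical (see \cite{AT,GS}) that $V_0(x)=\sup_D\E Y_0$ is concave and is attained by the barrier strategy at $\beta_0$, in which
\begin{equation}\label{eq:Lambda}
\Lambda:=V_0'(0)=e^{a\beta_0/b^2}=\Big(\frac{1+\xi}{1-\xi}\Big)^{\xi},\qquad \xi=\frac{a}{\sqrt{a^2+2\rho b^2}}.
\end{equation}
In particular, $\E Y_0\le\Lambda x$ for every plan from $x$, and this bound also holds conditionally at stopping times. As $a^2/(\rho b^2)$ increases from $0$ to $\infty$, $\Lambda$ increases from $1$ to $\infty$. We also use the scale function
\[
s(z)=(1-e^{-\nu z})/\nu,\qquad \nu=2a/b^2,\quad z\in\R.
\]
It is increasing and concave, $s(z)\le z$, and $s(c+R_t)$ is a martingale for every constant $c$.

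\begin{definition}\label{def:U}
A \emph{distortion} is a continuous convex function $g:[0,1]\to\R$ with $g(0)=0$ and $g(1)=1$. A \emph{criterion} is a functional on integrable $Y\ge0$ of the form
\[
U(Y)=\inf_{g\in\mG}U_g(Y),\qquad U_g(Y)=\int_0^\infty g\big(\P(Y>y)\big)\,dy,
\]
in which $\mG$ is a set of distortions that contains one other than the identity. We set
\[
\theta=\inf_{g\in\mG}g'(0+)\in[-\infty,1),\qquad \Theta=\sup_{g\in\mG}g'(1-)\in(1,\infty].
\]
\end{definition}

Because $U(\one_E)=\inf_g g(\P(E))$, these numbers agree with those in the Introduction. We write $g'$ for the right derivative, with $g'(1):=g'(1-)$. Every criterion satisfies $U(\lambda Y+c)=\lambda U(Y)+c$ for $\lambda>0$ and $c\ge0$, and we use this to extend $U$ and $U_g$ to variables that are bounded below. If $\theta\ge0$ and $\Theta<\infty$, then $U$ is monotone and $\Theta$-Lipschitz in $L^1$.

A single non-decreasing distortion gives Yaari's dual utility \cite{Ya}, or equivalently a spectral risk measure. By Kusuoka's theorem \cite{Ku}, the negative of every law-invariant coherent risk measure on bounded payoffs, other than the mean, is a criterion. We do not require $g$ to be monotone, so MSD is included too; see Section \ref{sec:ex}. The next condition is used only to construct barrier equilibria.

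\begin{definition}\label{def:reg}
Let $\mathcal Y$ be the set of integrable $Y>0$ whose distribution function is continuous and strictly increasing on $[0,\infty)$. A criterion is \emph{regular} if $\Theta<\infty$ and, for each $Y\in\mathcal Y$, one can select $g_Y\in\mG$ with $U(Y)=U_{g_Y}(Y)$, in such a way that $g_Y\in C[0,1]$ and $g_Y'(1)\in\R$ depend continuously on the law of $Y$ in the $1$-Wasserstein distance.
\end{definition}

A \emph{Markov strategy} $D^*$ assigns, measurably, a plan to each starting point $(x,t)$. We require that, for $u>t$ and on $\{u<\tau\}$, the conditional law of $Y_u$ given $\mF_u$ is the payoff law of the plan assigned to $(X_{u-},u)$. Write $J(x,t;D)=U(Y_t)$. We use the perturbations of \cite{CLYZ} and the distinction between weak and strong equilibria of \cite{HZ,HJ}.

\begin{definition}\label{def:eq}
Fix $(x,t)$, a number $d\in[0,x]$, and a continuous non-decreasing function $\delta$ with $\delta(t+\eps)-\delta(t)=O(\eps)$. Let $D^\eps$ pay $d$ at time $t$, pay the increments of $\delta$ on $(t,t+\eps)$, and follow $D^*$ from time $t+\eps$, all until ruin. The Markov strategy $D^*$ is a \emph{weak equilibrium} if, for all such $x,t,d,\delta$,
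\[
J(x,t;D^\eps)\le J(x,t;D^*)+o(\eps)\quad\text{as }\eps\downarrow0.
\]
It is a \emph{strong equilibrium} if this holds without the term $o(\eps)$ for all sufficiently small $\eps$.
\end{definition}

\begin{definition}
A plan is \emph{credible} if, for all $t$ in some dense subset of $(0,\infty)$,
\[
U(Y_t\mid\mF_t)\ge X_{t-}\quad\text{a.s.\ on }\{t<\tau\}.
\]
Here $U(\,\cdot\mid\mF_t)$ denotes $U$ applied to the conditional law.
\end{definition}

\begin{remark}\label{rem:cred}
The perturbation with $d=x$ yields exactly $x$. Hence every plan of a weak equilibrium is credible. The same is true under any equilibrium notion, Markov or not, in which the current self may liquidate, because liquidation ends the game and cannot be punished. \qed
\end{remark}

\section{Verification theorem}\label{sec:ver}

A change in the units of money and time preserves $\theta$, $\Theta$, $\Lambda$, and the equilibrium property. When we study barrier strategies, we therefore assume that
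\begin{equation}\label{eq:norm}
a=1,\qquad b^2=2,\qquad\text{so that }s(x)=1-e^{-x}.
\end{equation}
Fix a barrier $\beta>0$. Let $Y^x$ be its payoff from surplus $x$, with $Y^x=0$ for $x\le0$. Put $Y=Y^\beta$ and $F(x,y)=\P(Y^x>y)$. For $n\ge0$, let $\psi_n$ solve
\[
\psi_n''+\psi_n'=n\rho\psi_n,\qquad\psi_n(0)=0,\quad\psi_n'(0)=1.
\]
Thus $\psi_0=s$. Write $\psi=\psi_1$ and $\Phi_n=\psi_n'(\beta)/\psi_n(\beta)$.

For $0<x<\beta$, let $T_y$ be the time at which $x+R$ first hits $y$, and define
\[
\eta_x=e^{-\rho T_\beta}\one_{\{T_\beta<T_0\}},\qquad\zeta_x=e^{-\rho T_0}\one_{\{T_0<T_\beta\}},\qquad q(x)=\P(T_0<T_\beta)=1-\frac{s(x)}{s(\beta)}.
\]
In products, these discount factors are taken to be independent of the payoffs they multiply. Then $Y^x$ has the law of $\eta_xY$. For $n\ge1$, we have $\E\eta_x^n=\psi_n(x)/\psi_n(\beta)$ and $\E\zeta_x^n=e^{-x}\psi_n(\beta-x)/\psi_n(\beta)$. By Gerber and Shiu \cite{GS}, the moments $M_n(x)=\E(Y^x)^n$ satisfy
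\begin{equation}\label{eq:GS}
M_n(x)=M_n(\beta)\frac{\psi_n(x)}{\psi_n(\beta)}\ \text{ on }[0,\beta],\qquad M_n'(\beta)=nM_{n-1}(\beta),\qquad n\ge1,
\end{equation}
with $M_0\equiv1$. In particular, the mean is $G:=M_1=\psi/\psi'(\beta)$ on $[0,\beta]$.

For $0<z<x\le\beta$, the strong Markov property shows that $Y^z$ has the law of $\eta_{z,x}Y^x$. Here $\eta_{z,x}\in[0,1]$ has mean $\psi(z)/\psi(x)$ and is positive with probability $s(z)/s(x)$. Hence $F(z,y)/s(z)$ is non-decreasing in $z$, and $F_0(y)=\lim_{z\downarrow0}F(z,y)/s(z)$ exists. Define measures on $[0,\infty)$ by
\begin{gather*}
\sA_x(dy)=\mathsf a(x,y)\,dy,\qquad \mathsf a(x,y)=\E[F_0(y/\zeta_x);\,\zeta_x>0],\\
\sC_x(dy)=\E[1-\eta_x;\,\eta_xY\in dy],\qquad \sN_x=(\sA_x-\sC_x)/q(x).
\end{gather*}
These measures describe a marginal unit of surplus that is retained instead of paid. The measure $\sA_x$ is the gain from the ruin that it averts, and $\sC_x$ is the cost of receiving it late or never. Their total masses are
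\begin{equation}\label{eq:AC}
A(x)=\frac{e^{-x}\psi(\beta-x)}{\psi(\beta)\psi'(\beta)},\qquad C(x)=1-\frac{\psi(x)}{\psi(\beta)}.
\end{equation}
All measures below have exponential moments. Therefore, to prove that two of them are equal, it suffices to test them against polynomials.

\begin{lemma}\label{lem:law}
Let $0<x<x'<\beta$.
\begin{enumerate}
\item[(i)] We have $\mathsf a(x',y)/q(x')\le\mathsf a(x,y)/q(x)\le F(x,y)/s(x)$. If $\phi$ is concave, non-decreasing, and Lipschitz with $\phi(0)=0$, then $\int\phi'\,d\sA_x\ge A(x)\,\E\phi(Y^x)/G(x)$.
\item[(ii)] As $x\uparrow\beta$, $\sA_x/q(x)\to\sA_*$ and $\sC_x/q(x)\to\delta_0+\sC_*$ in total variation, in which $\delta_0$ is the unit mass at $0$ and $\sA_*,\sC_*$ are absolutely continuous. We set $\sN_\beta=\sA_*-\sC_*-\delta_0$.
\item[(iii)] $\big(F(x',y)-F(x,y)\big)\,dy=\int_x^{x'}\big\{\P(Y^u\in dy)+q(u)\sN_u(dy)\big\}\,du$.
\item[(iv)] We have $Y\in\mathcal Y$. On $(0,\infty)$, $Y^x$ has a density $f(x,\cdot)\ge\Phi_0F(x,\cdot)>0$. For $y>0$,
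\[
F\Big(x',\,y+\int_x^{x'}\omega(u)\,du\Big)\le F(x,y),\qquad\omega(u):=e^{\beta-u}\frac{s(\beta)}{s(u)}.
\]
\item[(v)] Let $w:\R\to\R$ be bounded and Borel, with primitive $\phi$, and let $I_t=\int_0^te^{-\rho u}\,dR_u$ be independent of $Y$. Then
\begin{align}
\E\phi(Y)-\E\phi(Y^x+\beta-x)&=\int_x^\beta q(u)\int w(y+\beta-u)\,\sN_u(dy)\,du,\label{eq:shift}\\
\E\phi(I_t+e^{-\rho t}Y)-\E\phi(Y)&=\Phi_0\int_0^te^{-\rho u}\,\E\int w(I_u+e^{-\rho u}y)\,\sN_\beta(dy)\,du.\label{eq:wait}
\end{align}
\end{enumerate}
\end{lemma}

\begin{proof}
(i) A path from $x'$ reaches $x$ before $\beta$ with probability $q(x')/q(x)$, and the time that this takes only lowers the discount factor. Since $F_0$ is non-increasing and $F_0\le F(x,\cdot)/s(x)$, the first two inequalities follow. Next, $\phi(uy)\ge u\phi(y)$ for $u\in[0,1]$. By dominated convergence,
\[
\int\phi'\,d\sA_x=\lim_{z\downarrow0}\frac{\E\phi(\zeta_x\eta_{z,x}Y^x)}{s(z)}\ge\frac{\E\zeta_x}{\psi(x)}\,\E\phi(Y^x)=\frac{A(x)}{G(x)}\,\E\phi(Y^x).
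\]

(ii) The claim for $\sA_x$ follows from the monotonicity in (i). For $\sC_x$, let $z=\beta-x$ and $m_x(du)=\E[1-\eta_x;\eta_x\in du]/z$. On $\{T_\beta<T_0\}$, the time $T_\beta$ has density
\[
e^{z/2-t/4}\sum_{j\in\mathbb Z}\frac{z+2j\beta}{\sqrt{4\pi t^3}}\,e^{-(z+2j\beta)^2/(4t)}.
\]
This expression is smooth in $z$ and vanishes at $z=0$. It is bounded by the one-sided passage density, and hence by $zt^{-3/2}$. The function $(1-e^{-\rho t})t^{-3/2}$ is integrable, and $q(x)/z\to\Phi_0$. Thus $m_x$ converges in total variation to $\Phi_0\delta_0$ plus an absolutely continuous measure on $(0,1)$. Now $\sC_x/z$ is the image of $m_x\otimes\P(Y\in\cdot)$ under multiplication, and $Y>0$ a.s., so the claim follows.

(iii) The function $M_n'$ solves the same differential equation as $\psi_n$. Its boundary values give
\[
M_n'(x)=nM_{n-1}(\beta)\,\E\eta_x^n+M_n'(0)\,\E\zeta_x^n.
\]
Take $\phi(y)=y^n$. The first term on the right equals $\E\phi'(Y^x)-\int\phi'\,d\sC_x$. The second equals $\int\phi'\,d\sA_x$, because $\int\phi'F_0\,dy=M_n'(0)$. Therefore,
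\begin{equation}\label{eq:poly}
M_n'(x)-nM_{n-1}(x)=q(x)\int ny^{n-1}\,\sN_x(dy).
\end{equation}
Integration in $x$ proves (iii).

(iv) By \eqref{eq:GS}, the moments of the positive measure with density
\[
\frac{F(\beta,y)-F(x,y)}{\beta-x}=\int_{[0,1)}\frac{\P(uY\le y<Y)}{1-u}\,m_x(du)
\]
converge to those of $Y$ as $x\uparrow\beta$. For each $u$, the integrand has $L^1(dy)$-norm $\E Y$, so these densities also converge in $L^1$. Hence $Y$ has a density $f$, and the atom of the limit of $m_x$ gives $f\ge\Phi_0F(\beta,\cdot)$. (This is a form of the equation for exponential functionals of subordinators in \cite{PRS}.) Also, $Y$ is unbounded, since $M_n(\beta)/M_{n-1}(\beta)=n/\Phi_n\to\infty$. Thus $Y\in\mathcal Y$, and
\[
f(x,y)=\E[\eta_x^{-1}f(y/\eta_x);\,\eta_x>0]\ge\Phi_0F(x,y)>0.
\]
By (iii) and (i), in the sense of distributions on $(0,\beta)\times(0,\infty)$,
\[
\partial_xF\le f(x,y)+\mathsf a(x,y)\le\Big(1+\frac{q(x)}{\Phi_0s(x)}\Big)f(x,y)=-\omega(x)\,\partial_yF.
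\]
Since $F$ is continuous there, it is non-increasing along the curves $dy/dx=\omega(x)$.

(v) It suffices to take $\phi$ to be a polynomial. Then \eqref{eq:shift} follows from (iii) and the chain rule. Next, differentiate \eqref{eq:poly} at $x=\beta$ and use \eqref{eq:GS}. For $\phi(y)=y^n$, we obtain
\[
\Phi_0\int\phi'\,d\sN_\beta=nM_{n-1}'(\beta)-M_n''(\beta)=\E\big[\phi''(Y)+(1-\rho Y)\phi'(Y)\big].
\]
By linearity, the outer expressions agree for every polynomial. Put $\phi_u(y)=\phi(I_u+e^{-\rho u}y)$. It\^o's formula gives $\frac{d}{du}\E\phi_u(Y)=\E[\phi_u''(Y)+(1-\rho Y)\phi_u'(Y)]$. Conditioning on $I_u$ and integrating in $u$ yields \eqref{eq:wait}.
\end{proof}

For the rest of this section, assume that $\theta>0$ and $\Theta<\infty$. Put $V(x)=U(Y^x)$ and $V_g(x)=U_g(Y^x)$. For $g\in\mG$ and $0<x\le\beta$, define
\[
w_x(y)=g'(F(x,y))\quad(y>0),\qquad w_x(0)=\frac{1-g(1-q(x))}{q(x)},\qquad H_g(x)=\int w_x\,d\sN_x,
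\]
with $w_\beta(0)=g'(1)$. The weight $w_x$ is the derivative of a local utility function in the sense of Machina \cite{Ma}. It takes values in $[\theta,\Theta]$, is non-increasing in $y$, and is non-decreasing in $x$. Moreover, $\E w_x(Y^x)=1$, because $F(x,Y^x)$ is uniform on $(0,1-q(x))$ given $Y^x>0$.

The measure in braces in Lemma \ref{lem:law}(iii) is positive and absolutely continuous, with mass $G'(u)$. By the chain rule and Fubini's theorem, $V_g$ is absolutely continuous on $[0,\beta]$, and
\begin{equation}\label{eq:Vprime}
V_g'=1+qH_g\ge\theta G'\quad\text{a.e.}
\end{equation}
By Lemma \ref{lem:law}(ii) and (iv), $H_g(x)\to H_g(\beta)$ as $x\uparrow\beta$.

\begin{theorem}\label{thm:ver}
Let $\theta>0$ and $\Theta<\infty$. Suppose that the barrier $\beta$ satisfies the following conditions:
\begin{enumerate}
\item $V(x)-x$ is non-decreasing on $[0,\beta]$.
\item Some $g\in\mG$ satisfies $V_g(\beta)=V(\beta)$ and $H_g(\beta)=0$.
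\end{enumerate}
Then the barrier strategy at $\beta$ is a weak equilibrium.
\end{theorem}

Condition 1 says that no self wants to pay early. In view of \eqref{eq:Vprime}, Condition 2 is the smooth-fit condition $V_g''(\beta-)=0$. It ensures that no self wants to pay late.

\begin{proof}
We take $t=0$ and proceed in three steps.

\step{Step 1.} We reduce the perturbation to waiting. Above $\beta$, the function $V(x)-x$ is constant, so Condition 1 gives $d+V(x-d)\le V(x)$ for all $d\in[0,x]$. We may therefore assume that $d=0$. Put $z=x-(\delta(\eps)-\delta(0))=x-O(\eps)$. Ruin before time $\eps$ has probability $O(e^{-c/\eps})$ for some $c>0$, the payoffs have bounded second moments, and $U$ is Lipschitz in $L^1$. Hence
\begin{equation}\label{eq:red}
J(x,0;D^\eps)=x-z+U\big(e^{-\rho\eps}Y^{z+R_\eps}\big)+o(\eps),
\end{equation}
in which the family $(Y^u)$ is independent of $R_\eps$.

\step{Step 2.} Let $x<\beta$. By the Markov property, $Y^z$ and $e^{-\rho\eps}Y^{z+R_\eps}$ can be coupled to agree unless $z+R$ leaves $(0,\beta)$ before time $\eps$. Thus \eqref{eq:red} equals $x-z+V(z)+o(\eps)\le V(x)+o(\eps)$.

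\step{Step 3.} Let $x\ge\beta$, and put $Z_\eps=e^{-\rho\eps}(Y^{z+R_\eps}+\beta-z)$. Since $z\ge\beta-O(\eps)$, \eqref{eq:red} is at most $x-\beta+U_g(Z_\eps)+o(\eps)$, with $g$ as in Condition 2. It remains to show that $U_g(Z_\eps)\le U_g(Y)+o(\eps)$.

Let $w^\eps(y)=g'(\P(Z_\eps>y))$ for $y\in\R$, and let $\phi_\eps$ be a primitive of $w^\eps$. By the convexity of $g$,
\[
U_g(Z_\eps)-U_g(Y)\le\int_\R w^\eps(y)\big(\P(Z_\eps>y)-\P(Y>y)\big)\,dy=\E\phi_\eps(Z_\eps)-\E\phi_\eps(Y).
\]
Now $Z_\eps\to Y$ in law, and $Y\in\mathcal Y$. So $y_\eps\to y$ implies $w^\eps(y_\eps)\to w_\beta(y)$, for $y=0$ and for all but countably many $y>0$. By Lemma \ref{lem:law}(ii),
\begin{equation}\label{eq:zero}
\int w^\eps(c+\lambda y)\,\sN_u(dy)\to H_g(\beta)=0\quad\text{as }(\eps,c,\lambda,u)\to(0,0,1,\beta),\ u\le\beta.
\end{equation}
These integrals are also uniformly bounded.

Apply \eqref{eq:shift}, conditionally on $R_\eps$, to the function $y\mapsto\phi_\eps(e^{-\rho\eps}(R_\eps+y))$ at the point $z+R_\eps$. There is no contribution from $\{z+R_\eps\ge\beta\}$, and $\{z+R_\eps\le0\}$ is negligible. We have $q(u)=O(\beta-u)$, and $((\beta-z-R_\eps)^+)^2/\eps$ is uniformly integrable. Thus \eqref{eq:zero} gives
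\[
\E\phi_\eps(Z_\eps)=\E\phi_\eps\big(e^{-\rho\eps}(R_\eps+Y)\big)+o(\eps).
\]
Replacing $e^{-\rho\eps}R_\eps$ by $I_\eps$ changes the right side by $O(\eps^{3/2})$. Finally, \eqref{eq:wait} and \eqref{eq:zero} give $\E\phi_\eps(I_\eps+e^{-\rho\eps}Y)=\E\phi_\eps(Y)+o(\eps)$.
\end{proof}

\section{Equilibrium dividend strategies}\label{sec:eqm}

We first treat liquidation, for general $a$ and $b$. The following lemma does not involve the criterion. It shows that every plan other than liquidation leads to a self who, in effect, runs a very small company.

\begin{lemma}\label{lem:floor}
Let $D$ be a plan with $\P(\tau>0)>0$, let $\mathcal T$ be dense in $(0,\infty)$, and let $\bar x>0$. There exist $x_*\ge0$, $t\in\mathcal T$, and an $\mF_t$-measurable subset of $\{t<\tau\}$ of positive probability on which $\hat x:=X_t-x_*\in(0,\bar x)$ and
\[
Y_t-\Delta D_t=x_*e^{-\rho\hat\tau}+\hat Y.
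\]
Here, conditionally on $\mF_t$, $\hat Y$ and $\hat\tau$ are the payoff and ruin time of a plan from $\hat x$, and $\hat\tau>0$.
\end{lemma}

\begin{proof}
We may assume that $\mathcal T$ is countable. Let $x_*$ be the infimum over $t\in\mathcal T$ of the essential infimum of $X_t$ on $\{t<\tau\}$. It is finite because $\P(\tau>0)>0$. By right-continuity, $X\ge x_*$ on $[0,\tau)$ a.s.

In fact, $X>x_*$ on $[0,\tau)$ a.s. To see this, let $\sigma=\inf\{u:X_u\le x_*\}$. On $\{\sigma<\tau\}$, there are a.s.\ times $u\downarrow\sigma$ with $R_u<R_\sigma$. At those times $X_u<x_*$, which is impossible.

Choose $t\in\mathcal T$ such that $\{t<\tau,\ X_t<x_*+\bar x\}$ has positive probability. On this event, set $\hat\tau=\tau-t$ and $\hat D_u=D_{t+u}-D_t-x_*\one_{\{u\ge\hat\tau\}}$. If $\tau<\infty$, then $\Delta D_\tau=X_{\tau-}\ge x_*$, so $\hat D$ is non-decreasing. Its surplus equals $X_{t+u}-x_*>0$ before $\hat\tau$ and equals $0$ at $\hat\tau$. Under a regular conditional law of $(B_{t+\cdot}-B_t,\hat D)$ given $\mF_t$, it is therefore a plan from $\hat x$ with the stated properties.
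\end{proof}

\begin{theorem}\label{thm:liq}
Let $U$ be any criterion.
\begin{enumerate}
\item[(a)] Liquidation at every $(x,t)$ is a strong equilibrium.
\item[(b)] If $\theta\Lambda<1$, then liquidation is the only credible plan from any surplus $x>0$. In particular, it is the only weak equilibrium. If $\theta\le0$, this holds for all $a,b,\rho>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Step 1.} We bound $U$ by a distortion with two slopes. Fix $\bar\theta\in(\max\{\theta,0\},1)$, and in case (b) require also that $\bar\theta\Lambda<1$. There are $g\in\mG$ and $p_0\in(0,1)$ with $g(p_0)\le\bar\theta p_0$. By convexity,
\[
g(p)\le\bar g(p):=\max\{\bar\theta p,\ 1-\lambda(1-p)\},\qquad\lambda=\frac{1-\bar\theta p_0}{1-p_0}>1.
\]
Thus $U\le U_{\bar g}$, and $U_{\bar g}$ is monotone. For $Z\ge0$, let $m=\inf\{y\ge0:\P(Z>y)\le p_0\}$, so that $m\le\E Z/p_0$. Splitting the integral at $m$, as in \cite{RU}, gives
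\begin{equation}\label{eq:RU}
U_{\bar g}(Z)=m+\E\phi(Z-m),\qquad\phi(z)=\min\{\bar\theta z,\lambda z\}.
\end{equation}

\step{Step 2.} We prove (a), which reflects first-order risk aversion in the sense of \cite{SS}. Take $t=0$. The case $d=x$ is trivial, so let $d<x$. The perturbed payoff is at most $Z=x+R_{\tau\wedge\eps}$. By \eqref{eq:RU},
\[
U_{\bar g}(Z)\le x+a\eps-\min\{1-\bar\theta,\lambda-1\}\,\E|Z-m|.
\]
Since $(Z-x)/\sqrt\eps$ has a non-degenerate normal limit, $\E|Z-m|\ge c\sqrt\eps$ for some $c>0$ and all small $\eps$. The right side is then less than $x$ for small $\eps$.

\step{Step 3.} In case (b), we find $\bar x>0$ such that every plan from $x\in(0,\bar x)$ with $\tau>0$ a.s.\ satisfies
\begin{equation}\label{eq:small}
U_{\bar g}(Y_0)<x.
\end{equation}
Because $s'(0)=1$, we can choose $L>0$ with $\bar\theta\Lambda L<s(L)$. We can then choose $m_0\in(0,L)$ such that $\bar\theta\Lambda L<s(L-m_0)$ and $\lambda z\le s(z)$ on $[-m_0,0]$. By the concavity of $s$, we have $\phi\le s$ on $[-m_0,L]$. Put $\bar x=p_0m_0/\Lambda$. For $Z=Y_0$, the number $m$ in \eqref{eq:RU} then lies in $[0,m_0]$.

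Let $S=x+R$, and let $T$ be the time at which $S$ first hits $L$. Up to time $\tau\wedge T$, we have $S=X+D\in[0,L]$. On $\{\tau\le T\}$, we have $Y_0\le D_\tau=S_\tau$, so
\[
\phi(Y_0-m)\le\phi(S_\tau-m)\le s(S_\tau-m).
\]
On $\{T<\tau\}$, we have $\E[Y_0\mid\mF_T]\le D_T+\Lambda X_T\le\Lambda L$, so
\[
\E[\phi(Y_0-m)\mid\mF_T]\le\bar\theta\Lambda L<s(S_T-m).
\]
Optional stopping now gives $\E\phi(Y_0-m)\le s(x-m)\le x-m$.

The first inequality is strict if $\P(T<\tau)>0$. If $\P(T<\tau)=0$, then dividends are paid after time $0$ with positive probability, since otherwise $X=X_0+R$ with $X_0>0$. In that case $\P(Y_0<D_\tau)>0$, and the inequality is again strict. This proves \eqref{eq:small}.

\step{Step 4.} Suppose that a credible plan has $\P(\tau>0)>0$. Apply Lemma \ref{lem:floor}, with $\mathcal T$ the set of times at which credibility holds. On the resulting event,
\[
U(Y_t\mid\mF_t)\le\Delta D_t+x_*+U_{\bar g}(\hat Y\mid\mF_t)<\Delta D_t+x_*+\hat x=X_{t-}.
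\]
This is a contradiction. Part (b) now follows from Remark \ref{rem:cred}.
\end{proof}

The MV objective is not scale invariant, but Lemma \ref{lem:floor} applies to it as well.

\begin{corollary}\label{cor:MV}
For the objective $\E Y-\frac\gamma2\V Y$ with $\gamma>2a/b^2$, liquidation is the only credible plan. Hence the equilibrium in Theorem 4.1 of \cite{CLYZ} is unique for these $\gamma$.
\end{corollary}

\begin{proof}
Let $\phi(z)=z-\gamma z^2/2$. Since $\gamma>\nu$, there is $z_0>0$ with $\phi\le s$ on $[-z_0,\infty)$. Because $s$ is increasing and $\phi$ increases on $(-\infty,0]$, we get $\phi(z)\le s(z')$ whenever $z'\ge\max\{z,-z_0\}$.

Suppose that a credible plan has $\P(\tau>0)>0$. Apply Lemma \ref{lem:floor} with $\bar x=z_0/\Lambda$, and work conditionally on $\mF_t$. Put $Z=x_*e^{-\rho\hat\tau}+\hat Y$ and $m=\E Z\le x_*+z_0$. Then
\[
\E Z-\tfrac\gamma2\V Z=m+\E\phi(Z-m)\le m+\E s(x_*+\hat Y-m)<m+s(x_*+\hat x-m)\le X_t.
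\]
The strict inequality follows by optional stopping as in Step 3, with $L=\infty$ and $s(\infty)=1/\nu$; compare the result for exponential utility in \cite{GHSZ}. This contradicts credibility.
\end{proof}

We turn to barrier equilibria and return to the normalization \eqref{eq:norm}. For $0<x\le\beta$, define
\[
\iota(x)=1-\sqrt{(\Theta-1)\Big(\frac{2\Phi_1\psi(\beta)}{\Phi_2\psi(x)}-1\Big)}.
\]
The next lemma reduces Condition 1 of Theorem \ref{thm:ver} to explicit inequalities.

\begin{lemma}\label{lem:mono}
Let $\theta>0$ and $\Theta<\infty$. For every $g\in\mG$, we have $V_g\ge\iota G$ on $(0,\beta]$, and
\begin{equation}\label{eq:Hbound}
\iota A-\Theta C\le qH_g\le\Theta A-C\quad\text{on }(0,\beta).
\end{equation}
Suppose that Condition 2 of Theorem \ref{thm:ver} holds and that, for some $0<x_1\le x_2<\beta$,
\begin{enumerate}
\item[(C1)] $\theta G'>1$ on $[0,x_1]$;
\item[(C2)] $\iota A\ge\Theta C$ on $(x_1,x_2)$;
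\item[(C3)] $\theta\rho\,e^{2x_2-\beta}s(x_2)^2\psi(x_2)\ge2(\Theta-1)\psi(\beta)$.
\end{enumerate}
Then the barrier strategy at $\beta$ is a weak equilibrium, and $V(x)>x$ for all $x>0$.
\end{lemma}

\begin{proof}
\textbf{Step 1.} We prove the bounds. Let $Q$ be the non-increasing rearrangement of $Y^x$, so that $V_g(x)=\int_0^1Qg'\,dp$. Since $\int_0^1(g'-1)^2\,dp\le\Theta-1$, the Cauchy--Schwarz inequality gives $V_g(x)\ge G(x)-\sqrt{(\Theta-1)\V Y^x}$. By \eqref{eq:GS} and $\E\eta_x^2\le\E\eta_x$, we have $M_2(x)/G(x)^2\le2\Phi_1\psi(\beta)/(\Phi_2\psi(x))$. Hence $V_g\ge\iota G$.

The primitive $\phi$ of $w_x$ with $\phi(0)=0$ satisfies $\E\phi(Y^x)=\int g'(F)F\,dy\ge V_g(x)$. So Lemma \ref{lem:law}(i) gives $\iota A\le\int w_x\,d\sA_x\le\Theta A$. Next, let $k(u)=\E w_x(uY)$. This function is non-increasing on $[0,1]$, takes values in $[\theta,\Theta]$, and satisfies $\E k(\eta_x)=1$. By Chebyshev's association inequality,
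\[
C(x)\le\int w_x\,d\sC_x=\E[(1-\eta_x)k(\eta_x)]\le\Theta C(x).
\]
This proves \eqref{eq:Hbound}.

\step{Step 2.} Let $x<x'<\beta$, $\Omega=\int_x^{x'}\omega(u)\,du$, and $\ell=C/q$. We show that
\begin{equation}\label{eq:Hmono}
H_g(x')-H_g(x)\le\frac{(\Theta-1)\Omega}{s(x)}-\theta\big(\ell(x')-\ell(x)\big).
\end{equation}
By Lemma \ref{lem:law}(iv), the set $\{y>0:F(x,y)<p\le F(x',y)\}$ has length at most $\Omega$ for every $p$. Lemma \ref{lem:law}(i) and Fubini's theorem then give
\begin{align*}
\frac{\int w_{x'}\,d\sA_{x'}}{q(x')}-\frac{\int w_x\,d\sA_x}{q(x)}
&\le\frac1{s(x)}\int_0^\infty\big[g'(F(x',y))-g'(F(x,y))\big]F(x,y)\,dy\\
&\le\frac{\Omega}{s(x)}\int_{(0,1)}p\,g''(dp)=\frac{(g'(1)-1)\Omega}{s(x)}.
\end{align*}
For the cost, keep $k$ as in Step 1 and write $(1-u)k(u)=\theta(1-u)+h(u)$. The function $h$ is non-negative and non-increasing. The strong Markov property at the hitting time of $x$ gives $\E h(\eta_{x'})\ge\E h(\eta_x)\,q(x')/q(x)$. Since $w_{x'}\ge w_x$,
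\[
\frac{\int w_{x'}\,d\sC_{x'}}{q(x')}\ge\theta\ell(x')+\frac{\E h(\eta_x)}{q(x)}=\theta\big(\ell(x')-\ell(x)\big)+\frac{\int w_x\,d\sC_x}{q(x)}.
\]
Subtracting yields \eqref{eq:Hmono}.

\step{Step 3.} We show that $H_g$ is non-increasing on $[x_2,\beta]$. We have $C''+C'=-\rho\psi/\psi(\beta)$ and $q''+q'=0$, and both $C$ and $q$ vanish at $\beta$. Solving for their Wronskian gives
\[
\ell'(x)=\frac{\rho}{q(x)^2}\int_x^\beta e^{u-x}q(u)\frac{\psi(u)}{\psi(\beta)}\,du\ge\frac\rho2\,e^xs(\beta)\frac{\psi(x)}{\psi(\beta)},
\]
in which we used $q(x)^2\le2|q'(x)|\int_x^\beta q\,du$. This lower bound increases in $x$, and $\omega$ decreases. So (C3) implies $\theta\ell'\ge(\Theta-1)\omega/s(x_2)$ on $[x_2,\beta)$, and the claim follows from \eqref{eq:Hmono}.

\step{Step 4.} Put $v_g(x)=V_g(x)-x$. By \eqref{eq:Vprime}, (C1), (C2), and \eqref{eq:Hbound}, $v_g$ is non-decreasing on $[0,x_2]$. On $[x_2,\beta]$, its derivative $qH_g$ can change sign only from positive to negative. Hence each $v_g$ is quasi-concave on $[0,\beta]$, and so is $v=\inf_gv_g$.

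For the distortion $g$ in Condition 2, Step 3 gives $H_g\ge0$ on $[x_2,\beta]$. Thus $v\le v_g\le v_g(\beta)=v(\beta)$. A quasi-concave function that attains its maximum at the right endpoint is non-decreasing, so Theorem \ref{thm:ver} applies. Finally, $V\ge\theta G>x$ on $(0,x_1]$, and therefore $v>0$ on $(0,\infty)$.
\end{proof}

\begin{theorem}\label{thm:bar}
\begin{enumerate}
\item[(a)] There is a non-decreasing function $K:(1,\infty)\to[1,\infty)$, with $\lim_{\Theta\downarrow1}K(\Theta)=1$, for which the following holds. For all $a,b,\rho>0$ and every regular criterion with $\theta\Lambda>K(\Theta)$, some barrier strategy with $\beta>0$ is a weak equilibrium, and its value satisfies $V(x)>x$ for all $x>0$.
\item[(b)] Fix $a,b,\rho$, and let $U_j$ be regular criteria with $\Theta_j\to1$ and $\liminf_j\theta_j\Lambda>1$. For large $j$, equilibrium barriers $\beta_j$ can be chosen so that $\beta_j\to\beta_0$ and their values converge uniformly to $V_0$.
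\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Step 1.} We show that smooth fit depends continuously on the barrier. For each $\beta$, let $g_\beta$ be the distortion that Definition \ref{def:reg} selects for $Y^\beta$, and put
\[
\mathcal H(\beta)=H_{g_\beta}(\beta)=\int w_\beta\,d\sA_*-\int w_\beta\,d\sC_*-g_\beta'(1).
\]
The moments of $Y^\beta$ are continuous in $\beta$, and so are
\[
\int ny^{n-1}\,d\sA_*=\frac{e^{-\beta}M_n'(0)}{\Phi_0\psi_n(\beta)},\qquad\int y^n\,d\sC_*=\frac{(\Phi_{n+1}-\Phi_n)M_n(\beta)}{\Phi_0}.
\]
Thus the law of $Y^\beta$ is continuous in the Wasserstein distance, and the atomless measures $\sA_*$ and $\sC_*$ are weakly continuous. By regularity, $g_\beta$ and $g_\beta'(1)$ are continuous. Along a convergent sequence of barriers, the weights $w_\beta$ are monotone and uniformly bounded. They converge outside a countable set, because derivatives of convex functions converge at points where the limit is differentiable. Hence $\mathcal H$ is continuous. Every zero of $\mathcal H$ satisfies Condition 2 of Theorem \ref{thm:ver}.

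\step{Step 2.} We bound $\mathcal H$. Define $r>0$ by $r(1+r)=\rho$, and let $\sigma=r+\frac12$. Then
\[
\psi(x)=\frac{e^{rx}-e^{-(1+r)x}}{1+2r},\qquad\Lambda=e^{\beta_0/2}=\Big(\frac{1+r}{r}\Big)^{1/(1+2r)}.
\]
By \eqref{eq:AC},
\begin{equation}\label{eq:kappa}
\kappa(\beta):=\lim_{x\uparrow\beta}\frac{A(x)}{C(x)}=\frac{e^{-\beta}}{\psi'(\beta)^2}=\frac{\cosh^2(\sigma\beta_0/2)}{\cosh^2(\sigma(\beta-\beta_0/2))}.
\end{equation}
On $[\beta_0/2,\infty)$, $\kappa$ decreases strictly to $0$, and $\kappa(\beta_0)=1$. Dividing \eqref{eq:Hbound} by $C(x)$ and letting $x\uparrow\beta$ gives
\begin{equation}\label{eq:sign}
\iota(\beta)\kappa(\beta)-\Theta\le\frac{\Phi_0}{\Phi_1}\mathcal H(\beta)\le\Theta\kappa(\beta)-1.
\end{equation}

\step{Step 3.} Consider a sequence of models and regular criteria, with the index suppressed. Assume that $\Theta\le\bar\Theta$ and $\theta\Lambda\ge k_0>1$ for constants $\bar\Theta$ and $k_0$, and that
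\begin{equation}\label{eq:alt}
\Theta\to1\qquad\text{or}\qquad\theta\Lambda\to\infty.
\end{equation}
We claim that, for all but finitely many terms, the hypotheses of Lemma \ref{lem:mono} hold for some $\beta$. By passing to subsequences, it suffices to treat two cases.

\emph{Case 1: $\Lambda$ has a finite limit.} The limit is at least $k_0$, so $r$ converges in $(0,\infty)$. Since $\theta<1$, \eqref{eq:alt} forces $\Theta\to1$. As $\Phi_1\le\Phi_2$, we have $\iota(\beta)\ge1-\sqrt{\Theta-1}$ for every $\beta$. By \eqref{eq:sign}, eventually $\mathcal H(\beta_0/2)>0>\mathcal H(2\beta_0)$. Let $\beta$ be a zero of $\mathcal H$ between these points. Then \eqref{eq:sign} gives $\kappa(\beta)\to1$, so $\beta-\beta_0\to0$ and $G'(0)/\Lambda\to1$. Therefore (C1) eventually holds for a small fixed $x_1>0$. Take $x_2=x_1$. Then (C2) is vacuous, and (C3) eventually holds because its left side is bounded away from zero.

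\emph{Case 2: $\Lambda\to\infty$.} Here $r\to0$ and $r\Lambda\to1$. For any barriers $\beta=\beta_0+O(1)$, we have $e^{-\beta}\asymp r^2$ and $r\beta\to0$. Uniformly on $(0,\beta]$,
\begin{equation}\label{eq:asym}
\psi'(x)\sim r+e^{-x},\qquad\psi(x)\sim s(x),\qquad\Phi_1\sim r,\qquad\Phi_2\sim2r.
\end{equation}
In particular, $\iota(\beta)\to1$. Define $\beta_-,\beta_+>\beta_0/2$ by $\kappa(\beta_-)=2\bar\Theta$ and $\kappa(\beta_+)=1/(2\bar\Theta)$. By \eqref{eq:kappa}, these points eventually exist and equal $\beta_0+O(1)$. By \eqref{eq:sign}, $\mathcal H$ eventually has a zero $\beta\in(\beta_-,\beta_+)$. We check (C1)--(C3) for this barrier.

If $\Theta\to1$, let $x_1=\frac12\ln k_0$. Otherwise, fix $x_1$ so large that $(\bar\Theta-1)(1/s(x_1)-1)<1/4$. By \eqref{eq:asym}, $\theta G'(x)\ge(1+o(1))\theta\Lambda e^{-x}$. In both situations, (C1) eventually holds and $\iota\ge1/2$ on $[x_1,\beta]$.

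With $z=\beta-x$, \eqref{eq:AC} and \eqref{eq:asym} give, uniformly in $x$,
\[
\frac{C(x)}{A(x)}\sim r^2e^\beta\frac{z}{e^z-1}+r.
\]
So there is a constant $z_0>0$ such that eventually $C/A\le1/(2\bar\Theta)$ for $z\ge z_0$. This gives (C2) with $x_2=\beta-z_0$. Finally, the left side of (C3) is of order $\theta re^\beta\asymp\theta\Lambda$, and $\psi(\beta)\to1$. Since $\theta\Lambda/(\Theta-1)\to\infty$ by \eqref{eq:alt}, (C3) eventually holds.

\step{Step 4.} Call a pair of a model and a regular criterion \emph{bad} if it has no barrier equilibrium with $V(x)>x$ for all $x>0$. Let $K(\bar\Theta)$ be the larger of $1$ and the supremum of $\theta\Lambda$ over bad pairs with $\Theta\le\bar\Theta$. The function $K$ is non-decreasing. If $K(\bar\Theta)=\infty$, or if $K(1+)>1$, some sequence of bad pairs satisfies the assumptions of Step 3. This contradicts Lemma \ref{lem:mono} and proves (a).

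For (b), Case 1 gives $\beta_j\to\beta_0$. The corresponding mean payoffs converge uniformly to $V_0$. By Step 1 of the proof of Lemma \ref{lem:mono}, the values differ from these means by $O(\sqrt{\Theta_j-1})$, uniformly in $x$.
\end{proof}

\begin{remark}
Theorems \ref{thm:liq} and \ref{thm:bar} have three consequences. First, a regular criterion admits an equilibrium other than liquidation for some $(a,b,\rho)$ if and only if $\theta>0$. Second, when $\theta\Lambda>K(\Theta)$, a regular criterion has at least two equilibria with different values. Third, fix the model, and let regular criteria satisfy $\Theta_j\to1$ and $\theta_j\to\theta_\infty$. Then $V_0$ is a limit of equilibrium values if $\theta_\infty\Lambda>1$, whereas every equilibrium value eventually equals $x$ if $\theta_\infty\Lambda<1$. In particular, the constant $1$ in Theorem \ref{thm:liq}(b) cannot be increased in any model. \qed
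\end{remark}

\section{Examples}\label{sec:ex}

The table lists some standard criteria, with $\gamma>0$. We write $\mathrm{ES}_\alpha(Y)$ for the mean of the worst fraction $\alpha\in(0,1)$ of outcomes, which corresponds to $g(p)=(p-1+\alpha)^+/\alpha$, and $N$ for the standard normal distribution function. The last column is the condition $\theta\Lambda<1$.

\begin{center}
\begin{tabular}{lccl}
\hline
Criterion & $\theta$ & $\Theta$ & Liquidation is unique\\
\hline
MSD, $\E Y-\gamma\sqrt{\V Y}$ & $-\infty$ & $\infty$ & always\\
Expected shortfall, $\mathrm{ES}_\alpha(Y)$ & $0$ & $1/\alpha$ & always\\
Power, $g(p)=p^{1+\gamma}$ & $0$ & $1+\gamma$ & always\\
Wang, $g(p)=N(N^{-1}(p)-\gamma)$ & $0$ & $\infty$ & always\\
$(1-\gamma)\E Y+\gamma\,\mathrm{ES}_\alpha(Y)$ & $1-\gamma$ & $1-\gamma+\gamma/\alpha$ & if $\gamma>1-1/\Lambda$\\
Gini, $g(p)=p-\gamma p(1-p)$ & $1-\gamma$ & $1+\gamma$ & if $\gamma>1-1/\Lambda$\\
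$\E Y-\frac\gamma2\E|Y-\E Y|$ & $1-\gamma$ & $1+\gamma$ & if $\gamma>1-1/\Lambda$\\
$\E Y-\gamma\|(\E Y-Y)^+\|_2$ & $1-\gamma$ & $\infty$ & if $\gamma>1-1/\Lambda$\\
Expectile of level $\alpha<1/2$ & $\frac{\alpha}{1-\alpha}$ & $\frac{1-\alpha}{\alpha}$ & if $\alpha<1/(1+\Lambda)$\\
\hline
\end{tabular}
\end{center}

By the Cauchy--Schwarz inequality, MSD is generated by the distortions with $\|g'-1\|_{L^2}\le\gamma$. Mean-absolute deviation is generated by the two-slope distortions whose slopes differ by $\gamma$. The expectile is generated by those whose slopes have ratio $(1-\alpha)/\alpha$; see \cite{BKMR}. In these last two cases, the minimizer for $Y\in\mathcal Y$ has its kink at $\P(Y>\E Y)$ and at $\P(Y>U(Y))$, respectively. Hence every criterion in the table with $\Theta<\infty$ is regular.

For the parameters $a=1$, $b=0.25$, and $\rho=0.2$ used in \cite{CLYZ}, we have $\beta_0\approx0.314$ and $\Lambda\approx152$. At surplus $\beta_0$, the risk-neutral value is $a/\rho=5$. Under MSD or the power distortion, the only equilibrium value is $\beta_0$, however small $\gamma$ is. Under the Gini distortion, which has the same $\Theta$ as the power distortion, there are equilibrium values that tend to $5$ as $\gamma\to0$.

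The semideviation criterion has $\Theta=\infty$, but it can be handled by truncation.

\begin{corollary}\label{cor:semi}
Fix $a,b,\rho$, and let $U(Y)=\E Y-\gamma\|(\E Y-Y)^+\|_2$. For all small $\gamma>0$, some barrier strategy is a weak equilibrium. As $\gamma\to0$, its barrier tends to $\beta_0$ and its value tends to $V_0$.
\end{corollary}

\begin{proof}
The criterion is generated by the distortions with $g'=1+\gamma(h-\int_0^1h\,dp)$, in which $h\ge0$ is non-decreasing and $\|h\|_2\le1$. For $Y^x$, the minimizer is $h=(G(x)-Q)^+/\|(G(x)-Y^x)^+\|_2$, with $Q$ as in the proof of Lemma \ref{lem:mono}. By Lemma \ref{lem:law}(iv),
\[
\frac{\|(G(x)-Y^x)^+\|_2}{G(x)}\ge\frac12\,\P\Big(Y^x\le\frac{G(x)}2\Big)\ge\frac12\Big(1-(1-q(x))e^{-\Phi_0G(x)/2}\Big).
\]
The right side is continuous and positive on the compact set $\{0\le x\le\beta,\ \beta_0/2\le\beta\le2\beta_0\}$. So all of these minimizers satisfy $h\le M$, for a constant $M$ that does not depend on $\gamma$.

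Let $\widetilde U\ge U$ be generated by the distortions with $h\le M$. Its indices satisfy $\widetilde\theta\ge1-\gamma$ and $\widetilde\Theta\le1+\gamma M$, and it agrees with $U$ on every $Y^x$ for these barriers. The minimizer for $Y^\beta$ and its slope at $1$ are continuous in $\beta\in[\beta_0/2,2\beta_0]$, which is the only use of regularity in Case 1 above. That case gives a barrier equilibrium for $\widetilde U$ with the stated limits. It is also an equilibrium for $U$, since $U$ gives the strategy the same value and gives no perturbation a higher one.
\end{proof}

\section{Conclusions}\label{sec:con}

For a manager who cannot commit, the survival of the company depends on the weight $\theta$ given to rare gains. If $\theta\Lambda<1$, every plan to continue unravels from its lowest surplus level. If the criterion is regular and $\theta\Lambda>K(\Theta)$, a barrier equilibrium exists, and the two bounds meet in the risk-neutral limit.

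Several questions remain. Our function $K$ is not explicit, and we do not decide the range $1\le\theta\Lambda\le K(\Theta)$. We prove that the barrier equilibria are weak equilibria, but not that they are strong. It would also be useful to know how the threshold changes when the surplus has jumps, or when reinsurance lets the manager reduce volatility near ruin.

\small
\begin{thebibliography}{99}
\bibitem{AT} S.~Asmussen and M.~Taksar. Controlled diffusion models for optimal dividend pay-out. \emph{Insurance Math. Econom.}, 20:1--15, 1997.
\bibitem{BZZ} E.~Bayraktar, J.~Zhang, and Z.~Zhou. Time consistent stopping for the mean-standard deviation problem: the discrete time case. \emph{SIAM J. Financial Math.}, 10:667--697, 2019.
\bibitem{BKMR} F.~Bellini, B.~Klar, A.~M\"uller, and E.~Rosazza Gianin. Generalized quantiles as risk measures. \emph{Insurance Math. Econom.}, 54:41--48, 2014.
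\bibitem{BLR} A.~Bodnariu, K.~Lindensj\"o, and N.~Rodosthenous. Time-inconsistent singular control problems: Reflection and absolutely continuous controls with exploding rates. arXiv:2507.04836, 2025.
\bibitem{CLYZ} J.~Cao, D.~Li, V.~R. Young, and B.~Zou. Equilibrium strategies for singular dividend control problems under the mean-variance criterion. \emph{SIAM J. Control Optim.}; arXiv:2511.08433, 2025.
\bibitem{CGLL} Y.~Cao, G.~Guan, Z.~Liang, and X.~Luo. Equilibrium singular dividend control under ambiguity aggregation of heterogeneous discount rates. arXiv:2606.25461, 2026.
\bibitem{ChGLL} X.~Chen, G.~Guan, Z.~Liang, and X.~Luo. Equilibrium singular dividend control with regime switching and bankruptcy under non-exponential discounting. arXiv:2610.19655, 2026.
\bibitem{dF} B.~de Finetti. Su un'impostazione alternativa della teoria collettiva del rischio. \emph{Transactions of the XVth International Congress of Actuaries}, 2:433--443, 1957.
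\bibitem{ES} S.~Ebert and P.~Strack. Never, ever getting started: On prospect theory without commitment. Working paper, 2017.
\bibitem{GS} H.~U. Gerber and E.~S.~W. Shiu. Optimal dividends: Analysis with Brownian motion. \emph{N. Am. Actuar. J.}, 8(1):1--20, 2004.
\bibitem{GHSZ} P.~Grandits, F.~Hubalek, W.~Schachermayer, and M.~\v{Z}igo. Optimal expected exponential utility of dividend payments in a Brownian risk model. \emph{Scand. Actuar. J.}, 2007(2):73--107, 2007.
\bibitem{HJ} X.~D. He and Z.~L. Jiang. On the equilibrium strategies for time-inconsistent problems in continuous time. \emph{SIAM J. Control Optim.}, 59:3860--3886, 2021.
\bibitem{HNZ} Y.-J. Huang, A.~Nguyen-Huu, and X.~Y. Zhou. General stopping behaviors of na\"ive and noncommitted sophisticated agents, with application to probability distortion. \emph{Math. Finance}, 30:310--340, 2020.
\bibitem{HZ} Y.-J. Huang and Z.~Zhou. Strong and weak equilibria for time-inconsistent stochastic control in continuous time. \emph{Math. Oper. Res.}, 46:428--451, 2021.
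\bibitem{Ku} S.~Kusuoka. On law invariant coherent risk measures. \emph{Adv. Math. Econ.}, 3:83--95, 2001.
\bibitem{LLY} Z.~Liang, X.~Luo, and F.~Yuan. Equilibria for time-inconsistent singular control problems. \emph{SIAM J. Control Optim.}, 62, 2024; arXiv:2310.09198.
\bibitem{LLZ} Z.~Liang, X.~Luo, and J.~Zhang. Equilibrium for regular-singular control under mean-variance criterion: A unified approach via control laws. arXiv:2607.26635, 2026.
\bibitem{Ma} M.~J. Machina. ``Expected utility'' analysis without the independence axiom. \emph{Econometrica}, 50:277--323, 1982.
\bibitem{PRS} J.~C. Pardo, V.~Rivero, and K.~van Schaik. On the density of exponential functionals of L\'evy processes. \emph{Bernoulli}, 19:1938--1964, 2013.
\bibitem{RU} R.~T. Rockafellar and S.~Uryasev. Optimization of conditional value-at-risk. \emph{J. Risk}, 2(3):21--41, 2000.
\bibitem{SS} U.~Segal and A.~Spivak. First order versus second order risk aversion. \emph{J. Econom. Theory}, 51:111--125, 1990.
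\bibitem{Ya} M.~E. Yaari. The dual theory of choice under risk. \emph{Econometrica}, 55:95--115, 1987.
\end{thebibliography}

\end{document}
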